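# Global convergence of the classical SQP method cannot be decided from the problem data

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for linesearch sequential quadratic programming (SQP) usually assume that some sequence generated by the method is bounded. Solodov asked for guarantees that can be read from the problem data, and obtained one by adding a safeguard to the linesearch. We show that, without a safeguard, no effective criterion can identify the problems on which the method is globally convergent. We consider the $\ell_1$ penalty function, the Armijo linesearch, the standard penalty update, and arbitrary uniformly bounded and uniformly positive definite matrices. To every computer program we associate a polynomial problem of fixed size and degree. Its constraints are convex and at most quadratic, its feasible set is bounded and has a Slater point, and its objective is strongly convex on that set. If the program halts on all inputs, every run of SQP from every starting point converges to the solution. Otherwise, every run from some nonempty open set tends to infinity. Thus global convergence is $\Pi^0_2$-hard, and no recursively enumerable family of sufficient conditions covers all problems on which it holds. With identity matrices, convergence from a given point is undecidable even for one fixed polynomial objective on the unit ball.

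**Keywords** Sequential quadratic programming · Global convergence · Nonsmooth penalty function · Undecidability · Counter machine

**Mathematics Subject Classification** 90C55 · 90C30 · 65K05 · 03D35

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

with smooth data. At an iterate $x^k$, the SQP method selects a symmetric positive definite matrix $H_k$ and finds the solution $d^k$ of

$$\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\quad\text{subject to } g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\ i=1,\dots,m.\tag{2}$$

It then searches along $d^k$ for a decrease of

$$\psi_{\beta_k}(x)=f(x)+\beta_kp(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\},\tag{3}$$

where $\beta_k$ is kept above the Lagrange multipliers of (2). The classical convergence theorems [2, 5, 7] rely on at least one of the following hypotheses:

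- (A1) $\{\beta_k\}$ is bounded;
- (A2) $\{\psi_\beta(x^k)\}$ is bounded below for some $\beta>0$;
- (A3) $\{x^k\}$ is bounded.

These hypotheses concern the run and not the problem. Solodov [13] stressed that they are hard to justify, because $\psi_\beta$ can be unbounded below for every $\beta$ in a problem as simple as minimizing $x^3$ subject to $x^2\le1$. He asked for convergence results that can be checked on the data. He proved one for convex $g_i$ and a bounded set $D$ with a Slater point. For this he modified the linesearch, so that $p$ cannot increase at iterates where it exceeds a threshold.

Without such a device, boundedness of the iterates is usually derived from a lower bound on $f$ that holds outside the feasible set as well. See [7], and [4] for related methods. This leaves the basic question open: on which problems is the classical method globally convergent?

We show that the question has no effective answer, even within a very restricted class. Let $\mathcal P$ be the class of problems (1) such that

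- $f$ and $g_i$ are polynomials with rational coefficients;
- each $g_i$ is convex and has degree at most two;
- $D$ is bounded, and there is $\hat x$ with $g_i(\hat x)<0$ for all $i$;
- $f$ is strongly convex on $D$.

A problem in $\mathcal P$ has exactly one Karush–Kuhn–Tucker (KKT) point, which is its solution. By [13, Theorem 1], the safeguarded method converges to it from every starting point.

Our main result, Theorem 1, transforms any program into a problem in $\mathcal P$ of fixed size and degree. If the program halts on all inputs, then the classical method always converges. If not, then (A1)–(A3) all fail on an open set of starting points. Both statements hold for every choice of uniformly bounded and uniformly positive definite matrices $H_k$. It follows that neither global convergence nor its failure can be certified in general.

Theorem 2 concerns the single constraint $\|x\|^2\le1$ and $H_k=I$. For one fixed objective, it shows that the set of starting points that lead to convergence is undecidable. This result also applies to the algorithm of [13] with only its safeguard removed.

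The source of divergence can be seen in the example

$$\text{minimize } -(y+z)^5\quad\text{subject to } z+y^2\le1,\quad y+z^2\le1,\quad y\ge0,\quad z\ge0.\tag{4}$$

At a point $(\rho,0)$ with large $\rho$, the gradient dominates the quadratic term in (2). The full step therefore goes to the vertex $(0,1+\rho^2)$ of the linearized feasible set, whichever bounded matrix is used. The multipliers are $O(\rho^5)$, so the penalty term at the vertex is $O(\rho^9)$, while the objective is about $-\rho^{10}$. The step is accepted, and the pattern repeats.

We replace $y$ and $z$ by vectors, and make each jump perform one step of a computation. The harder task is to exclude every other way to diverge, from arbitrary starting points and with arbitrary matrices. We add two terms to the objective for this purpose. One forces an unbounded run to take full steps. The other raises the penalty parameter whenever the run departs from the intended computation, by enough to keep all later iterates bounded.

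Simulation of machines by piecewise affine maps, and the resulting undecidability of stability, are well known [3, 8]. Löfberg [10] recently proved that global asymptotic stability of constrained linear model predictive control is undecidable. Online gradient descent can simulate space-bounded computations [6]. We borrow the use of the mortality problem from [3], and its $\Pi^0_2$-completeness from Kurtz and Simon [9]; see also [1]. The setting here is different in that the iteration is a descent method, all its bounded runs converge to the same point, and it contains free choices that the construction does not control. We are not aware of an earlier undecidability result for global convergence of SQP.

## 2 SQP algorithm and undecidability of its global convergence

The solution $d^k$ of (2) and any associated multiplier $\mu^k\ge0$ satisfy

$$f'(x^k)+H_kd^k+\sum_{i=1}^m\mu_i^kg_i'(x^k)=0,\qquad \mu_i^k\big(g_i(x^k)+\langle g_i'(x^k),d^k\rangle\big)=0\quad\forall i.\tag{5}$$

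As in [13], we measure the predicted change of the penalty function by

$$\Delta_k=\langle f'(x^k),d^k\rangle-\beta_kp(x^k)+\tfrac12\langle H_kd^k,d^k\rangle .$$

**Algorithm 1** (Classical linesearch SQP)

The parameters are $\sigma,\theta\in(0,1)$, $\delta>0$, $\kappa\ge1$ and $c_2\ge c_1>0$. Take $x^0\in\mathbb R^n$ and $\beta_{-1}=0$. For $k=0,1,\dots$, do the following.

1. Select a symmetric $H_k$ with $c_1I\preceq H_k\preceq c_2I$. Solve (2) to obtain $d^k$ and a multiplier $\mu^k$. If $d^k=0$, stop.
2. If $\beta_{k-1}\ge\|\mu^k\|_\infty+\delta$, let $\beta_k=\beta_{k-1}$. Otherwise, select $\beta_k$ with
$$\|\mu^k\|_\infty+2\delta\le\beta_k\le\kappa(\|\mu^k\|_\infty+2\delta).$$
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\sigma\alpha\Delta_k.\tag{6}$$
4. Let $x^{k+1}=x^k+\alpha_kd^k$.

A *run* is any sequence consistent with these rules. The choices in Steps 1 and 2 may depend on the problem and on the past in any way. A run that stops is at a KKT point, and we regard it as constant from then on.

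By (5), we have $\langle f'(x^k),d^k\rangle=-\langle H_kd^k,d^k\rangle+\sum_i\mu_i^kg_i(x^k)$. Hence

$$\Delta_k\le-\tfrac{c_1}2\|d^k\|^2,\tag{7}$$

and the linesearch is finite by the usual argument. Since $\{\beta_k\}$ is nondecreasing, induction on $k$ gives

$$f(x^{k+1})\le\psi_{\beta_k}(x^{k+1})\le\psi_{\beta_k}(x^k)\le f(x^0)+\beta_k\max_{j\le k}p(x^j).\tag{8}$$

We first recall that boundedness is the only obstacle to convergence. This is known; see [2, Proposition 4.14] and [13].

**Proposition 1** *Let problem (1) belong to $\mathcal P$. Then (2) is always feasible, and $d^k$ is uniformly bounded when $x^k$ ranges over a bounded set. Every bounded run converges to the solution of (1), and its penalty parameter is eventually constant.*

*Proof* By convexity, $\hat x-x^k$ is feasible in (2). Comparing it with $d^k$ yields

$$\langle f'(x^k),d^k\rangle+\tfrac{c_1}2\|d^k\|^2\le\langle f'(x^k),\hat x-x^k\rangle+\tfrac{c_2}2\|\hat x-x^k\|^2,$$

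which bounds $d^k$. Convexity and (5) also give

$$\sum_i\mu_i^k|g_i(\hat x)|\le\langle f'(x^k)+H_kd^k,\hat x-x^k-d^k\rangle .$$

Thus a bounded run has bounded multipliers and penalty parameters. Each change raises $\beta_k$ by at least $\delta$, so eventually $\beta_k=\beta$.

From then on, Taylor's formula and the constraints of (2) give a constant $C$ such that

$$\psi_\beta(x^k+\alpha d^k)\le\psi_\beta(x^k)+\alpha\Delta_k+C\alpha^2\|d^k\|^2,\qquad\alpha\in[0,1].$$

By (7), the stepsizes are bounded away from zero. Then (6) implies $d^k\to0$. Passing to the limit in (2) and (5), we see that every accumulation point is a KKT point, and there is only one such point. $\square$

We next describe the computations to be encoded. A *counter machine* [11] has $h$ labels and $r$ counters, which hold nonnegative integers. Each label carries an instruction of one of three kinds:

- add a specified nonnegative integer to counter $i$, and go to a specified label;
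- if counter $i$ is zero, go to a specified label; otherwise subtract one from it and go to a second specified label;
- halt.

A configuration consists of a label and the values of the counters. The machine is *mortal* if it halts from every configuration.

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial recursive functions. The set of $\nu$ for which $\varphi_\nu$ is total is $\Pi^0_2$-complete [12]. In particular, neither this set nor its complement is recursively enumerable. We need the following version of the reduction in [9].

**Proposition 2** *There is a computable sequence of counter machines $\mathcal M_\nu$, differing only in the integer added by one instruction, such that $\mathcal M_\nu$ is mortal if and only if $\varphi_\nu$ is total.*

*Proof* Fix a universal counter machine $\mathcal U$ [11]. Started with $\nu$ and $N$ in two input counters and zero in the others, it halts if and only if $\varphi_\nu(N)$ is defined.

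The machine $\mathcal M_\nu$ has four more counters: a stored input, a budget, a timer, and an auxiliary counter for copying. It works in rounds. A round first clears all counters except the stored input and the budget. It adds $\nu$ to the first input counter, copies the stored input to the second, and copies the budget to the timer. It then executes $\mathcal U$, subtracting one from the timer before each instruction. If $\mathcal U$ halts, so does $\mathcal M_\nu$. If the timer is exhausted, the budget is increased by one and a new round begins.

Every loop inside a round decreases a counter that this loop never increases. So from any configuration, $\mathcal M_\nu$ either halts or reaches the beginning of a round. From the beginning of a round with stored input $N$, it halts if and only if $\varphi_\nu(N)$ is defined. $\square$

Fix a counter machine $\mathcal M$. Each addition defines one *transition* and each test defines two. A transition $\tau$ has a source label $\tau^-$, a target label $\tau^+$, and a displacement $\zeta_\tau\in\mathbb Z^r$ of the counters. For $c\in\mathbb R^r$, define its guard by

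$$\gamma_\tau(c)=\begin{cases}1,&\text{if $\tau$ is an addition},\\ c_i,&\text{if $\tau$ subtracts from counter $i$},\\ 1-c_i,&\text{if $\tau$ finds counter $i$ equal to zero}.\end{cases}$$

The function $\chi(t)=\min\{5t-3,1\}-\min\{5t-3,0\}$ takes values in $[0,1]$. It equals $0$ for $t\le3/5$ and $1$ for $t\ge4/5$. For $v=(a,c)\in\mathbb R^h\times\mathbb R^r$, let

$$\pi_\tau(v)=\chi\big(\min\{a_{\tau^-},\gamma_\tau(c)\}\big),\qquad T(v)=(0,c)+\sum_\tau\pi_\tau(v)\,(e_{\tau^+},\zeta_\tau),\qquad E(v)=1-\sum_{j=1}^ha_j ,$$

where the $e_j$ are the coordinate vectors. We identify the configuration with label $j$ and counters $c$ with the point $(e_j,c)$.

**Proposition 3** *(a) If $\mathcal M$ is not mortal, there is a point $\bar v$ in the range of $T$ with $E(\bar v)=0$, and a neighbourhood $\Omega$ of $\bar v$, such that $E(T^k(v))=0$ for all $v\in\Omega$ and $k\ge1$.*

*(b) If $\sum_k|E(T^k(v))|<\infty$ for some $v\in\mathbb R^{h+r}$, then $\mathcal M$ is not mortal.*

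*Proof* (a) Suppose that $v$ is within $1/5$ of a nonhalting configuration in the maximum norm. Then $\pi_\tau(v)=1$ for the transition that the machine takes, and $\pi_\tau(v)=0$ for the others. Hence $E(T(v))=0$, and $T(v)$ is within $1/5$ of the next configuration. It suffices to take for $\bar v$ the second configuration of an infinite computation.

(b) Write $v^k=(a^k,c^k)=T^k(v)$, and consider only large $k$. Then $a^k\ge0$ and $\sum_ja^k_j<6/5$, so at most one $a^k_j$ exceeds $3/5$. At most one guard of a given label exceeds $3/5$. Also, $\sum_\tau\pi_\tau(v^k)=1-E(v^{k+1})>0$. Hence exactly one transition $\tau_k$ has positive weight at $v^k$, and

$$a^{k+1}=(1-E(v^{k+1}))\,e_{\tau_k^+},\qquad c^{k+1}=c^k+(1-E(v^{k+1}))\,\zeta_{\tau_k}.$$

The first equality shows that $\tau_{k+1}^-=\tau_k^+$. The second shows that $c^k-\sum_{j=k_0}^{k-1}\zeta_{\tau_j}$ converges, for any large fixed $k_0$. Rounding its limit, we obtain integer vectors $\bar c^k$ such that, for large $k$,

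$$\bar c^{k+1}=\bar c^k+\zeta_{\tau_k},\qquad\|c^k-\bar c^k\|_\infty<3/5.$$

If $\tau_k$ subtracts from counter $i$, then $c_i^k>3/5$, so $\bar c_i^k\ge1$. If $\tau_k$ finds counter $i$ equal to zero, then $c_i^k<2/5$, so $\bar c_i^k\le0$.

Consequently, each sequence $\{\bar c_i^k\}_k$ is either eventually nonnegative or eventually a negative constant. In the latter case we replace it by zero. The transitions $\tau_k$ then form an infinite computation of $\mathcal M$. $\square$

We now construct the optimization problem. By the definition of $\chi$, we can write

$$T(v)=\sum_{i=1}^{l-2}\Big(\min_{1\le j\le3}A_{ij}(v)\Big)\,\xi^i,$$

where the $A_{ij}$ are affine functions with integer coefficients, not necessarily distinct, and the $\xi^i$ are integer vectors. There is one term for each counter and there are two for each transition.

For $y\in\mathbb R^l$, define

$$s(y)=\sum_{i=1}^ly_i,\qquad u_0(y)=y_l-y_{l-1},\qquad u(y)=\sum_{i=1}^{l-2}(y_i-y_l)\,\xi^i .$$

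When $u_0(y)>0$, the vector $y$ encodes the point $v(y)=u(y)/u_0(y)$. To an affine function $A(v)=A(0)+\langle A',v\rangle$ we associate the linear form

$$\hat A(y)=A(0)u_0(y)+\langle A',u(y)\rangle .$$

Thus $\hat A(y)=u_0(y)A(v(y))$ whenever $u_0(y)>0$.

For $1\le i\le l$ and $1\le j\le3$, define linear forms $\ell_{ij}$ and numbers $b_{ij}$ by

$$(\ell_{ij},b_{ij})=\begin{cases}(\hat A_{ij},2),& i\le l-2,\\ (-u_0,2),& i=l-1,\ j=1,\\ (0,1),& i=l-1,\ j=2,3,\\ (0,2),& i=l.\end{cases}$$

Let

$$q_{ij}(y)=\langle Q_{ij}y,y\rangle=Ls(y)^2+\sum_{i',j'}\ell_{i'j'}(y)^2+2s(y)\ell_{ij}(y).$$

We take the integer $L\ge1$ so large that all entries of the symmetric matrices $Q_{ij}$ lie in $[4L/5,6L/5]$. Each $q_{ij}$ is a nonnegative combination of squares of linear forms, and hence convex.

Define $F:\mathbb R^l\to\mathbb R^l$ by $F_i(y)=\min_j\{b_{ij}+q_{ij}(y)\}$. Subtracting $F_l(y)$ from the other components gives

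$$u_0(F(y))=\max\{2s(y)u_0(y),1\},\qquad F_i(y)-F_l(y)=\min_j 2s(y)\hat A_{ij}(y)\quad(i\le l-2).$$

It follows that for $y\ge0$,

$$s(F(y))\ge s(y)^2,\qquad u_0(F(y))\ge1,\qquad v(F(y))=T(v(y))\ \text{ if }\ 2s(y)u_0(y)\ge1.\tag{9}$$

The variable of our problem is $x=(y,z,w)\in\mathbb R^l\times\mathbb R^l\times\mathbb R$. The constraints are

$$z_i+q_{ij}(y)\le b_{ij},\qquad y_i+q_{ij}(z)\le b_{ij}\quad\forall i,j,\qquad y\ge0,\quad z\ge0,\quad0\le w\le1.\tag{10}$$

With $S=s(y)+s(z)$, the objective is

$$\begin{aligned}f(x)&=K\|x\|^2-S^5+\big(s(y)s(z)\big)^8+\big(1+wP(y,z)\big)^2,\\ P(y,z)&=S^4+S^{12}\big(s(y)^2s(z)^2+\hat E(y)^2+\hat E(z)^2\big).\end{aligned}\tag{11}$$

The feasible set lies in $[0,2]^{2l+1}$, and a small positive multiple of $(1,\dots,1)$ is a Slater point. From the other coefficients we compute a positive integer $K$ such that $f''\succeq I$ on this box. The problem then belongs to $\mathcal P$. It has integer coefficients, it is symmetric in $y$ and $z$, and $f$ has degree 34.

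In terms of $(Y,Z,W)=x+d$, the linearization of (10) at $x=(y,z,w)$ is

$$\begin{gathered}Z_i+2\langle Q_{ij}y,Y\rangle\le b_{ij}+q_{ij}(y),\qquad Y_i+2\langle Q_{ij}z,Z\rangle\le b_{ij}+q_{ij}(z),\\ Y\ge0,\qquad Z\ge0,\qquad0\le W\le1.\end{gathered}\tag{12}$$

We next identify points at which the SQP direction does not depend on the matrix. Given $R>0$, call $x$ *$y$-loaded* if, with $\rho=s(y)$,

$$y\ge0,\qquad\rho>R,\qquad\|z\|<\rho^{-9/4},\qquad|w|<1,\tag{13}$$

$$\partial_{y_i}f(x),\ \partial_{z_i}f(x)\in(-6\rho^4,-4\rho^4)\quad\forall i,\qquad\partial_wf(x)>\rho^4.\tag{14}$$

We define $z$-loaded points symmetrically.

**Proposition 4** *There are $R$ and $C$, depending only on the problem (10)–(11) and on $c_2$, with the following properties. If $w=0$, then (13) implies (14). If $x^k=(y,z,w)$ is $y$-loaded, then for every choice in Step 1,*

$$x^k+d^k=(0,F(y),0),\qquad\|\mu^k\|_\infty\le C\rho^5+\partial_wf(x^k).$$

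*Proof* Suppose that $w=0$ and (13) holds. By (11), the derivatives of $f$ in $y_i$ and $z_i$ equal $-5\rho^4+O(\rho)$, and $\partial_wf=2P\ge2S^4$. This gives (14) for large $R$.

Now let $x^k$ be $y$-loaded, and put $d=(0,F(y),0)-x^k$, so that $\|d\|=O(\rho^2)$. The point $(0,F(y),0)$ satisfies the first family in (12), with equality for at least one $j$ for each $i$. It satisfies the second family strictly, because

$$2\langle Q_{ij}z,F(y)\rangle=O(\rho^{-1/4})<1\le b_{ij}+q_{ij}(z).$$

The bounds $Z\ge0$ and $W\le1$ are also inactive.

Write $f'(x^k)+H_kd=(\eta_y,\eta_z,\eta_w)$. The components of $\eta_y$ and $\eta_z$ lie in $[-7\rho^4,-3\rho^4]$, and $\eta_w=\partial_wf(x^k)+O(\rho^2)>0$. Let $\mu_{ij}$, $\lambda$ and $\lambda_w$ denote multipliers for the first family, for $Y\ge0$, and for $W\ge0$. The stationarity conditions of (2) at $d$ are

$$\sum_j\mu_{ij}=-(\eta_z)_i,\qquad\lambda=\eta_y+2\sum_{i,j}\mu_{ij}Q_{ij}y,\qquad\lambda_w=\eta_w.\tag{15}$$

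For each $i$, assign the whole positive amount $-(\eta_z)_i$ to one active index $j$. Every component of $Q_{ij}y$ is at least $4L\rho/5$, so $\lambda>0$ for large $R$. Hence $d$ solves (2), and $d^k=d$. Every multiplier of (2) satisfies (15), which gives the stated bound. $\square$

We can now show that an infinite computation makes the method diverge.

**Proposition 5** *Suppose that $\mathcal M$ is not mortal, and fix the parameters of Algorithm 1. There is a nonempty open set $U$ such that every run on (10)–(11) with $x^0\in U$ satisfies*

$$\|x^k\|\to\infty,\qquad\beta_k\to\infty,\qquad\psi_\beta(x^k)\to-\infty\quad\text{for every }\beta>0.\tag{16}$$

*Proof* Take $\bar v$ and $\Omega$ from Proposition 3(a). Since $\bar v$ is in the span of the vectors $\xi^i$, there is $\bar y$ with $u_0(\bar y)=2$ and $v(\bar y)=\bar v$. Adding a multiple of $(1,\dots,1)$ changes neither equality. We can therefore take $\bar y>0$ with $s(\bar y)$ as large as we wish. The constants below do not depend on this choice.

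By Proposition 4, the point $(\bar y,0,0)$ is $y$-loaded. At this point $\partial_wf=2s(\bar y)^4$, because $\hat E(\bar y)=0$. Let $U$ be an open neighbourhood of it, consisting of $y$-loaded points with

$$s(y)>s(\bar y)/2,\qquad u_0(y)>1,\qquad v(y)\in\Omega,\qquad\partial_wf(x)<3s(y)^4 .$$

Consider a run from $U$. We prove by induction that $x^k$ is loaded in one of the two blocks, say $y$, and that

$$u_0(y^k)\ge1,\qquad v(y^k)=T^k(v(y^0)),\qquad\partial_wf(x^k)<3\rho_k^4,$$

where the sums $\rho_k$ of the loaded blocks are increasing.

Assume this up to index $k$. Proposition 4 and Step 2 give $\beta_k=O(\rho_k^5)$ and $x^k+d^k=(0,F(y^k),0)$. Put $\rho_{k+1}=s(F(y^k))\ge\rho_k^2$. Since $p$ grows at most quadratically,

$$\psi_{\beta_k}(x^k+d^k)=-\rho_{k+1}^5+O(\rho_k^5\rho_{k+1}^2)=-\rho_{k+1}^5+O(\rho_{k+1}^{9/2}).$$

On the other hand,

$$\psi_{\beta_k}(x^k)+\sigma\Delta_k\ge f(x^k)-\|f'(x^k)\|\,\|d^k\|\ge-C\rho_k^6\ge-C\rho_{k+1}^3 .$$

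So $\alpha_k=1$, provided $s(\bar y)$ was chosen large enough. The new point is $z$-loaded by Proposition 4. By (9), its block $z^{k+1}$ has $u_0(z^{k+1})\ge1$ and encodes $T^{k+1}(v(y^0))$. Hence $\hat E(z^{k+1})=0$, and $\partial_wf(x^{k+1})=2\rho_{k+1}^4$. This completes the induction.

Thus $\rho_k\to\infty$. By (15), the multipliers tend to infinity, and so does $\beta_k$. For fixed $\beta$ and $k\ge1$, we have $\psi_\beta(x^k)=-\rho_k^5+O(\rho_k^2)$. $\square$

The converse is the main step. It makes no assumption on the starting point.

**Proposition 6** *If some run of Algorithm 1 on (10)–(11) is unbounded, then $\mathcal M$ is not mortal.*

*Proof* Fix an unbounded run. Positive constants may depend on the run, but not on $k$. Write $x^k=(y^k,z^k,w^k)$ and $x^k+d^k=(Y^k,Z^k,W^k)$, and put

$$\rho_k=\max\{1,s(y^k),s(z^k)\},\qquad\bar\rho_k=\max_{j\le k}\rho_j .$$

*Step 1: elementary estimates.* The points $x^k+d^k$ satisfy the simple bounds in (10), and $x^{k+1}$ lies between $x^k$ and $x^k+d^k$. Hence all coordinates of the iterates are bounded below, and $\{w^k\}$ is bounded. It follows that $\|x^k\|\le C\rho_k$, and so $\bar\rho_k\to\infty$.

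If $s(y^k)\ge1$, the bounds on the entries of $Q_{ij}$ show that every component of $Q_{ij}y^k$ is at least $\frac45Ls(y^k)-C$, and that

$$\tfrac45Ls(y^k)^2-Cs(y^k)\le q_{ij}(y^k)\le\tfrac65Ls(y^k)^2+Cs(y^k).$$

For large $s(y^k)$, both terms on the left of the first inequality in (12) are therefore nonnegative. Bounding each of them by the right-hand side, we obtain

$$s(Y^k)\le s(y^k),\qquad s(Z^k)\le Cs(y^k)^2\qquad\text{if $s(y^k)$ is large.}\tag{17}$$

The same holds with the blocks exchanged. When $\rho_k$ is not large, Proposition 1 bounds $d^k$. Thus, for all $k$,

$$\begin{gathered}\|d^k\|\le C\rho_k^2,\qquad\rho_{k+1}\le C\rho_k^2,\qquad f(x^k)\ge-32\rho_k^5,\\ p(x^k)\le C\rho_k^2,\qquad\rho_k^2\le C(1+p(x^k)).\end{gathered}\tag{18}$$

*Step 2: a large penalty parameter would trap the run.* We claim that

$$\beta_k\le\bar\rho_k^{\,9}\qquad\text{for all large }k.\tag{19}$$

Fix $k$ and let $t=\bar\rho_k$. By (8) and (18), there is $C_1$ such that both $p(x^k)$ and $\psi_{\beta_k}(x^k)/\beta_k$ are at most $C_1t^2$. Put $\bar p=(C_1+1)t^2$. By (18), there is $C_2$ such that, for every $j$,

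$$p(x^j)\le\bar p\quad\Longrightarrow\quad f(x^{j+1})\ge-C_2t^{10}.$$

Suppose that $t\ge C_2$ and $\beta_k>t^9$. Define

$$V_j=p(x^j)+\frac{f(x^j)+C_2t^{10}}{\beta_j}.$$

Then $V_k\le C_1t^2+C_2t\le\bar p$. If $p(x^j)\le\bar p$ and $V_j\le\bar p$, then $\beta_{j+1}\ge\beta_j$ and (6) give

$$p(x^{j+1})\le V_{j+1}\le p(x^{j+1})+\frac{f(x^{j+1})+C_2t^{10}}{\beta_j}\le V_j\le\bar p .$$

By induction, $p(x^j)\le\bar p$ for all $j\ge k$. By (18) the run is bounded, a contradiction. This proves (19).

*Step 3: late records are set by full steps.* Call $k$ a *record index* if $\rho_{k+1}>\bar\rho_k$. There are infinitely many of them. Along these indices, $\rho_k\ge(\rho_{k+1}/C)^{1/2}\to\infty$.

Let $k$ be a large record index, with $\rho_k=s(y^k)$, say. By (17), we have $s(y^{k+1})\le\rho_k$, so $s(z^{k+1})=\rho_{k+1}$. If $\alpha_k<1$, then $\alpha_k\le\theta$ and $s(y^{k+1})\ge(1-\theta)\rho_k$. The third term of $f$ then yields

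$$f(x^{k+1})\ge\big((1-\theta)\rho_k\rho_{k+1}\big)^8-32\rho_{k+1}^5\ge\rho_{k+1}^{12}/C-32\rho_{k+1}^5 .$$

But (8), (18) and (19) give $f(x^{k+1})\le C\rho_{k+1}^{11}$. Hence $\alpha_k=1$ at all large record indices.

*Step 4: the multiplier of $w\ge0$.* After a full step, all iterates satisfy the simple bounds. We consider only such iterates from now on. They satisfy

$$\partial_wf(x^k)\ge2P(y^k,z^k).$$

If $\rho_k$ is large, then $\|H_kd^k\|\le C\rho_k^2\le\rho_k^4\le P(y^k,z^k)$. The variable $w$ occurs only in the two constraints $0\le w\le1$. The $w$-component of (5) therefore shows that the multiplier of $W\ge0$ is at least $P(y^k,z^k)>0$. Thus

$$W^k=0\quad\text{and}\quad P(y^k,z^k)\le\beta_k\qquad\text{if $\rho_k$ is large.}\tag{20}$$

Let $\varepsilon=(1-\theta)/2$. Suppose that $k$ is large, $w^k=0$ and $\rho_k\ge\varepsilon\bar\rho_k$. Then (19) and (20) give $P(y^k,z^k)\le C\rho_k^9$, and hence

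$$s(y^k)^2s(z^k)^2+\hat E(y^k)^2+\hat E(z^k)^2\le C\rho_k^{-3}\le1.\tag{21}$$

If $\rho_k=s(y^k)$, it follows that $\|z^k\|\le s(z^k)\le C\rho_k^{-5/2}<\rho_k^{-9/4}$. By Proposition 4, the point $x^k$ is then $y$-loaded. The case $\rho_k=s(z^k)$ is symmetric.

*Step 5: the run follows an orbit of $T$.* By Step 3 and (20), there are arbitrarily large indices $k_0$ with

$$w^{k_0}=0,\qquad\rho_{k_0}=\bar\rho_{k_0}.\tag{22}$$

Indeed, the successor of any large record index has this property. Fix a large such $k_0$ and put $t=\rho_{k_0}$. By symmetry, assume that $t=s(y^{k_0})$.

We claim that, until the next full step is taken, the iterates $x^k$ with $k\ge k_0$ satisfy

$$y^k=\lambda_ky^{k_0},\qquad\tfrac12\le\lambda_k\le1,\qquad(1-\lambda_k)\frac{t^2}4\le s(z^k)\le1,\qquad w^k=0,\qquad\bar\rho_k=t,\tag{23}$$

for some scalars $\lambda_k$. For $k=k_0$, this follows from (21) with $\lambda_{k_0}=1$.

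Assume (23) at $k$. By Step 4 and Proposition 4, we have $x^k+d^k=(0,F(y^k),0)$. By (9), $s(F(y^k))\ge t^2/4$. Suppose that $\alpha_k\le\theta$, and put $\lambda_{k+1}=(1-\alpha_k)\lambda_k$. Then $y^{k+1}=\lambda_{k+1}y^{k_0}$, $w^{k+1}=0$, and

$$s(z^{k+1})\ge\big((1-\alpha_k)(1-\lambda_k)+\alpha_k\big)\frac{t^2}4=(1-\lambda_{k+1})\frac{t^2}4 .$$

Moreover, $s(y^{k+1})\ge\varepsilon t\ge1$ and $\bar\rho_{k+1}=\max\{t,\rho_{k+1}\}$. Hence $\rho_{k+1}\ge\varepsilon\bar\rho_{k+1}$, and (21) holds at $k+1$. It gives $s(z^{k+1})\le1$. Consequently $\lambda_{k+1}\ge1-4/t^2\ge1/2$ and $\bar\rho_{k+1}=t$, which proves the claim.

The points in (23) form a bounded set, so a full step must occur. It leads to an iterate

$$x^{k_1}=(0,F(\lambda y^{k_0}),0),\qquad\lambda\in[\tfrac12,1],\qquad\rho_{k_1}\ge t^2/4\ge2t .$$

Thus $k_1$ again satisfies (22). Repeating the argument gives indices $k_0<k_1<\cdots$. If $\tilde y^j$ denotes the loaded block of $x^{k_j}$, then

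$$\tilde y^{j+1}=F(\tilde\lambda_j\tilde y^j),\qquad\tilde\lambda_j\in[\tfrac12,1],\qquad s(\tilde y^j)\ge2^jt .$$

For $j\ge1$, relation (9) gives $u_0(\tilde y^j)\ge1$. Hence $2s(\tilde\lambda_j\tilde y^j)u_0(\tilde\lambda_j\tilde y^j)\ge1$. Positive scaling does not change the encoded point, so (9) and (21) yield

$$v(\tilde y^{j+1})=T(v(\tilde y^j)),\qquad|E(v(\tilde y^j))|\le|\hat E(\tilde y^j)|\le C(2^jt)^{-3/2},\qquad j\ge1 .$$

By Proposition 3(b), the machine $\mathcal M$ is not mortal. $\square$

We now state the main result. The problems in it do not depend on the parameters of the algorithm.

**Theorem 1** *There are integers $n,m$ and a computable sequence of problems $\mathsf P_\nu\in\mathcal P$ with the following properties. Each has $n$ variables, $m$ constraints, integer coefficients, and an objective of degree 34. For every choice of the parameters of Algorithm 1:*

*(a) If $\varphi_\nu$ is total, then every run on $\mathsf P_\nu$, from every $x^0\in\mathbb R^n$, converges to the solution and satisfies (A1)–(A3).*

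*(b) If $\varphi_\nu$ is not total, then there is a nonempty open set of starting points from which every run on $\mathsf P_\nu$ satisfies (16), and so violates each of (A1)–(A3).*

*Proof* Let $\mathsf P_\nu$ be the problem (10)–(11) for the machine $\mathcal M_\nu$ of Proposition 2. The construction is effective. The number $l$ does not depend on $\nu$, and neither do $n=2l+1$ and $m=8l+2$. Assertion (a) follows from Propositions 6 and 1. Assertion (b) follows from Proposition 5. $\square$

By an *implementation* we mean a choice of the parameters, together with rules for the selections in Steps 1 and 2.

**Corollary 1** *Fix any implementation of Algorithm 1, and let $\mathcal C$ be the set of problems in $\mathcal P$ on which it converges from every starting point. Then $\mathcal C$ is $\Pi^0_2$-hard, and neither $\mathcal C$ nor $\mathcal P\setminus\mathcal C$ is recursively enumerable. The same holds if convergence is replaced by any one of (A1)–(A3), or if "every starting point" is replaced by "almost every starting point".*

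*Proof* In each case, Theorem 1 shows that $\mathsf P_\nu\in\mathcal C$ if and only if $\varphi_\nu$ is total. $\square$

In particular, take any recursively axiomatized theory that proves only true assertions of the form "all runs of Algorithm 1 on $\mathsf P_\nu$ converge". The indices $\nu$ for which it proves this assertion form a recursively enumerable set. Hence there are infinitely many problems on which the classical method is globally convergent although the theory cannot prove it.

## 3 The case of the unit ball

We finally consider the problem

$$\text{minimize } f(x)\quad\text{subject to }\|x\|^2-1\le0,\tag{24}$$

with $H_k=I$. Here we also allow the penalty update of [13] in place of Step 2. Let $\bar\mu_k$ be the largest multiplier of a constraint violated at $x^k$, or zero if $x^k$ is feasible. That update is

$$\beta_k=\bar\mu_k+\delta\quad\text{if }\beta_{k-1}\le\bar\mu_k,\qquad\beta_k=\beta_{k-1}\quad\text{otherwise}.\tag{25}$$

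Inequality (7) and Proposition 1 remain valid for (25), with the same proofs.

With a single constraint, we can no longer use the subproblem to evaluate the minima in $T$. We therefore simulate a machine by a polynomial map, storing the counters as exponents. Fix a counter machine with one halting label and with additions of one only, for which it is undecidable whether it halts on a given input $\nu$ [11]. Apart from the notation for transitions and for Algorithm 1, the symbols below are local to this section.

**Proposition 7** *There are an integer $M\ge4$, a polynomial map $G:\mathbb R^N\to\mathbb R^N$ and a polynomial $\Gamma$, both with integer coefficients, with the following property. Given integers $\nu$ and $\bar\omega$, one can compute $v^0\in\mathbb Z^N$ and $\omega_0\ge\bar\omega$ such that the sequences*

$$v^{k+1}=G(v^k),\qquad\omega_{k+1}=\omega_k^M,\qquad\Gamma_k=\Gamma(v^k)$$

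*satisfy $\|v^k\|\le2\omega_k$ for all $k$. If the computation on input $\nu$ has a $k$-th configuration, then $\omega_k^{M+1}\le|\Gamma_k|\le\omega_k^{M+2}$, and $\Gamma_k<0$ exactly when that configuration is halting.*

*Proof* We first use a rational iteration in variables $b>0$, $a\in\mathbb R^h_+$ and $y\in(0,\infty)^r$. Give a transition $\tau$ the weight $a_{\tau^-}^3\gamma_\tau$, where $\gamma_\tau$ equals

$$1,\qquad\frac{y_i^{24}}{y_i^{24}+b^{12}},\qquad\frac{b^{12}}{y_i^{24}+b^{12}}$$

for an addition, a subtraction from counter $i$, and a zero outcome for counter $i$, respectively. Let $\pi_\tau$ be these weights divided by their sum. The iteration is

$$b^+=b^2,\qquad a_j^+=\sum_{\tau^+=j}\pi_\tau,\qquad y_i^+=y_i^2\sum_\tau\pi_\tau\,b^{2(\zeta_\tau)_i}.$$

If the initial configuration is $(j,c)$, start with $b=16$, $a=e_j$ and $y_i=16^{c_i}$. We claim that after $k$ steps, when the machine is in configuration $(j,c)$,

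$$\sum_ia_i=1,\qquad a_j\ge1-b^{-2},\qquad|\log_2y_i-c_i\log_2b|\le2^k-1 .$$

Assume this at a nonhalting configuration. Since $\log_2b=4\cdot2^k$, we have $b^{c_i-1/4}\le y_i\le b^{c_i+1/4}$. An incorrect transition from label $j$ therefore has weight at most $b^{-6}$. The transitions from all other labels together have weight at most $b^{-6}$. The correct transition has weight at least $1/2$.

So the incorrect $\pi_\tau$ sum to at most $4b^{-6}\le(b^+)^{-2}$. The sum in the formula for $y_i^+$ differs from the power of $b$ belonging to the correct transition by a factor in $[1-4b^{-6},1+4b^{-2}]\subset[1/2,2]$. The new logarithmic error is thus at most $2(2^k-1)+1=2^{k+1}-1$. This proves the claim.

Write each variable as a quotient of integers with positive denominator, and never cancel common factors. The vector $\tilde v$ of numerators and denominators then evolves by a polynomial map $\tilde G$ with integer coefficients. Let $\tilde\Gamma(\tilde v)$ be the denominator minus twice the numerator of the component of $a$ at the halting label. By the claim, this integer is positive before the machine halts and negative when it does.

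Choose $M\ge4$ larger than the degree of $\tilde G$, and set

$$v=(\tilde v,\omega),\qquad G(v)=(\tilde G(\tilde v),\omega^M),\qquad\Gamma(v)=\omega^{M+1}\tilde\Gamma(\tilde v).$$

Take an integer $\omega_0\ge\max\{\bar\omega,3\|\tilde v^0\|\}$. If $\omega_0$ also exceeds a suitable constant depending only on $\tilde G$, then $3\|\tilde v^k\|\le\omega_k$ for all $k$, by induction. Since $|\tilde\Gamma(\tilde v)|\le3\|\tilde v\|$, the assertions follow. $\square$

**Theorem 2** *Fix the parameters of Algorithm 1, let $H_k=I$, and use either Step 2 or (25). There is a problem (24) in $\mathcal P$, for which $\psi_\beta$ is coercive for all large $\beta$, and a computable sequence of integer points $x^0(\nu)$, with the following property. If the machine halts on input $\nu$, then every run from $x^0(\nu)$ converges to the solution. Otherwise, every such run satisfies $\|x^k\|\to\infty$. In particular, convergence from a given integer point is undecidable for this problem.*

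*Proof* Let $x=(t,v_0,v_1,v_2,w_0,w_1,w_2)$, with $v_j\in\mathbb R^N$ and $t,w_j\in\mathbb R$. Subscripts of the blocks are taken modulo 3, as are those of the numbers $t_0=2$, $t_1=3$, $t_2=4$.

Choose polynomials $\phi_j\le1$ with rational coefficients such that

$$\phi_j(t_j)=1,\qquad\phi_j(t_i)=0\ \ (i\ne j),\qquad\phi_j'(t_i)=0\ \ \forall i.$$

For example, take $\phi_j=1-(1-h_j)^2$, where $h_j$ is the Hermite interpolant of the same data. Let $\xi_j$ be the point with $t=t_{j+1}$, $w_{j+1}=1$, and all other coordinates zero. Fix an integer $B\ge2\kappa\delta+2$, and define

$$\Lambda(x)=\sum_{j=0}^2\phi_j(t)\big((w_j-1)\Gamma(v_j)-\langle v_{j+1},G(v_j)\rangle\big),$$

$$f(x)=\frac12\Big\|x-\sum_{j=0}^2\phi_j(t)\xi_j\Big\|^2-B\sum_{j=0}^2\phi_j(t)w_{j-1}^2+\Lambda(x)+\Lambda(x)^2+K\eta(t)^2\|x\|^2,$$

where $\eta(t)=\prod_j(1-(t/t_j)^J)$. As $J\to\infty$, we have $\eta\to1$ in $C^2[-1,1]$. Choosing the integer $J$ and then the integer $K$ large makes $f$ strongly convex on the unit ball. The last term of $f$ and its gradient vanish when $t\in\{t_0,t_1,t_2\}$. Also,

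$$f(x)\ge-B\|x\|^2-\tfrac14,\tag{26}$$

so $\psi_\beta$ is coercive for $\beta>B$.

Take the sequences of Proposition 7, and put $\Gamma_{-1}=\Gamma_{-2}=0$. Let $\bar x^k$ be the point with

$$t=t_k,\quad v_k=v^k,\quad v_{k\pm1}=0,\quad w_k=1,\quad w_{k-1}=-\Gamma_{k-1},\quad w_{k+1}=-2B\Gamma_{k-2}.$$

We set $x^0(\nu)=\bar x^0$. Since $\Lambda(\bar x^k)=0$ and $\phi_j'(t_k)=0$, differentiation gives

$$\bar x^k-f'(\bar x^k)=\bar x^{k+1}.$$

Suppose that the computation has a $k$-th configuration. Proposition 7 gives $|\Gamma_{k-1}|,|\Gamma_{k-2}|\le\omega_k^{3/2}$, $|\Gamma_k|\ge\omega_k^5$ and $\|v^{k+1}\|\le2|\Gamma_k|/\omega_k$. Hence

$$\|\bar x^k\|^2=O(\omega_k^3),\qquad\langle\bar x^k,\bar x^{k+1}\rangle=-\Gamma_k+O(\omega_k^3),\qquad\|\bar x^{k+1}\|^2=\big(1+O(\omega_k^{-1})\big)\Gamma_k^2 .\tag{27}$$

The constants do not depend on $\nu$ or $k$, and we fix $\bar\omega$ large in comparison with them. If $x^k=\bar x^k$, the multiplier of (2) is

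$$\mu^k=\frac{\max\{0,\ 2\langle\bar x^k,\bar x^{k+1}\rangle-\|\bar x^k\|^2-1\}}{4\|\bar x^k\|^2}.\tag{28}$$

Assume inductively that $x^k=\bar x^k$ and that all earlier multipliers were zero. If the $k$-th configuration is not halting, then $\Gamma_k>0$. By (27) and (28), we have $\mu^k=0$, so $d^k=\bar x^{k+1}-\bar x^k$ and $\beta_k\le2\kappa\delta$. Using (26) and (27), we obtain

$$\psi_{\beta_k}(\bar x^{k+1})=\big(\tfrac12-B+\beta_k+O(\omega_k^{-1})\big)\Gamma_k^2\le-\Gamma_k^2,$$

$$\psi_{\beta_k}(\bar x^k)+\sigma\Delta_k\ge f(\bar x^k)-\tfrac12\|d^k\|^2\ge-\big(\tfrac12+O(\omega_k^{-1})\big)\Gamma_k^2\ge-\Gamma_k^2 .$$

Thus $x^{k+1}=\bar x^{k+1}$. If the machine never halts, the run is $\{\bar x^k\}$, which tends to infinity.

If the $k$-th configuration is halting, then $\Gamma_k\le-\omega_k^5$. By (27) and (28), we have $\mu^k>B$. Since $\bar x^k$ is infeasible, both updates give $\beta_k>B$. By (26), the function $\tilde f=f+Bp+B+1$ is positive. Inequality (6) and the monotonicity of $\{\beta_j\}$ then show that

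$$p(x^j)+\frac{\tilde f(x^j)}{\beta_j-B}$$

is nonincreasing for $j\ge k$. So $\{p(x^j)\}$ is bounded, and therefore the run is bounded. It converges by Proposition 1. $\square$

We close with the limits of these results. They concern exact arithmetic, and the divergent runs that we construct start at infeasible points. Theorem 1(a) uses the standard penalty update, in which all multipliers count, and we have not proved it for (25). Exact Hessians and quasi-Newton matrices are covered by Theorem 1 only when their eigenvalues are kept in a fixed interval $[c_1,c_2]$. Finally, we have not tried to minimize the degrees, and we do not know whether Theorem 2 holds with a cubic objective, as in the example of [13].
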